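# Self-Synchronisation of Saturated Beacon-Less CSMA/CA Networks with a Fixed Backoff Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A beacon-less IEEE 802.15.4 network has no shared clock. We ask whether contention alone can make it transmit to a common beat. We assume saturated nodes, symmetric carrier sensing, a backoff window that does not grow, and a turnaround time $a$ before and after each packet of fixed length $T>2a$. No decoupling approximation is made. In the stationary regime that we describe, the fraction of the $n$ nodes on air repeats with period $T+2a$, up to an error $O(n^{-1/2})$, on every sensing graph. In planar networks of bounded density and range, the amplitude of this oscillation vanishes as $n$ grows. In three dimensions it need not. For all values of the model parameters, we construct an infinite periodic network of bounded degree which, suitably started, oscillates for ever. For long packets and short backoffs, this happens even when sensing is determined by a common range. The plane still allows local synchronisation: at high and roughly uniform density, the mean dilated activity period at most nodes tends to $T+a$, while its $M/D/\infty$ approximation grows exponentially.

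## I. Introduction

IEEE 802.15.4 offers a beaconed mode, in which a coordinator supplies the timing, and a beacon-less mode, in which each node keeps its own. Srivastava and Kumar [1] analyse the latter by replacing the neighbours of each node with independent Poisson sources of constant rate. Their model singles out two effects. In *simultaneous channel sensing*, two neighbours both find the channel idle, because a radio needs 12 symbol times to turn around. In *dilation*, the transmissions of mutually hidden nodes overlap and form one long activity period at a common neighbour.

The two effects pull in opposite directions. With fixed-length packets, nodes that start together also finish together, and release their neighbours together. This can align nodes that cannot hear each other. We ask how far the alignment spreads: *can a beacon-less network generate its own beacon?* Time averaged rates cannot answer this question. Table I summarises the closest earlier work.

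**Table I. Related models.**

| Authors | Scenario and limitations | Approach and outcome |
|---|---|---|
| Srivastava, Kumar et al. [1], [2] | queues, growing windows, hidden nodes; approximate | fixed point for time averages; dilation from an $M/D/\infty$ queue or from [4] |
| Kleinrock, Tobagi [3] | unslotted, with sensing delay; approximate for groups that partly hear each other | renewal analysis of throughput |
| Boorstyn et al. [4]; Durvy et al. [5] | multi-hop; no sensing delay | product form on independent sets; static spatial unfairness |
| Jiang, Walrand [6]; Kai, Liew [7] | any graph, with collisions; a common slot clock is given | throughput by time reversal |
| Georgii, Zagrebnov [8] | the measure (1) below on $\mathbb Z^2$; no dynamics | first order transition in the density |
| Rybko et al. [9]; Maes, Shlosman [10]; Jahnel, Külske [11] | mean-field queueing networks; spin systems with a rotation built in | time-periodic states |

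### Our Contribution

Under the simplifications of Section III, we prove the following.

1. On every sensing graph, the fraction of nodes on air is nearly periodic with period $T+2a$ (Theorem 1).
2. At high, roughly uniform planar density, dilation shrinks to one turnaround time at most nodes, uniformly in the size of the network (Theorem 2).
3. At bounded planar density, the network-wide amplitude nevertheless tends to zero (Theorem 3).
4. There are three-dimensional networks of bounded degree in which it does not, and whose infinite versions can oscillate for ever (Theorem 4 and Corollary 1).

We know of no earlier proof that a CSMA network with only local sensing can sustain a global oscillation. The stationary law in Lemma 1 is a tool in the line of the reversibility arguments of [4], [6]. We prove it in the conditional form that we need. Obtaining time-periodic states from a broken rotation symmetry is the idea behind [10], [11]. Here both the symmetry and the rotation come from the protocol. Our estimates adapt the methods of [12]–[16].

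Section II recalls the protocol. Section III contains the model, the results and their proofs. Section IV evaluates the formulas, and Section V concludes.

## II. Unslotted CSMA/CA with a Fixed Backoff Window

A node with a packet waits for a random number of 20-symbol slots and then performs a clear channel assessment (CCA). If the channel is busy, it backs off again. Otherwise it turns its radio around in 12 symbols, transmits, and turns the radio back.

The window normally doubles after a failed CCA. It stays fixed under the permitted setting *macMinBE* = *macMaxBE*. For a saturated node, discards and retries then change only which packet is being served.

## III. Analytical Model

There are $n$ nodes, and $\Omega_i$ is the set of nodes that node $i$ can sense. We make the following simplifications.

**(S1)** Every node always has a packet to send.

**(S2)** Sensing is symmetric. A CCA is instantaneous, and fails exactly when some node of $\Omega_i$ is on air. *The duration of the CCA is counted in the preceding backoff.*

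**(S3)** A successful CCA starts an *engagement*: a turnaround of length $a>0$, a time $T>2a$ on air, and a second turnaround of length $a$. *Unlike [1], we keep the gap after the packet. ACKs are not modelled separately.*

**(S4)** A backoff follows each failed CCA and each engagement. Backoffs are positive and i.i.d., with finite mean $1/\beta$. *Their distribution is otherwise arbitrary.*

Put $P=T+2a$ and $\omega=2\pi/P$. Let $\mathcal C=\mathbb R/P\mathbb Z$, with circular distance $d$. The *phase* $x_i\in\mathcal C$ of an engaged node is the time since its engagement began. The node is on air when $x_i\in[a,P-a]$. For a node in backoff we write $x_i=\varnothing$, with $\varnothing+t=-\varnothing=\varnothing$.

Since $P>4a$, finitely many phases at pairwise distance less than $a$ lie in an arc shorter than $a$. Also, two arcs of length at most $2a$ meet in one arc or not at all.

### A. The Stationary Regime

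Let $\mu=\delta_\varnothing+\beta\,dx$. Let $\chi(x,y)=1$ if either argument is $\varnothing$ or if $d(x,y)<a$, and let $\chi(x,y)=0$ otherwise. Define

$$
\pi(dx)=\frac1Z\prod_i\mu(dx_i)\prod_{\{i,j\}:\,j\in\Omega_i}\chi(x_i,x_j). \tag{1}
$$

This measure is invariant under $x\mapsto x+t$ and $x\mapsto -x$. To make it a law for the full state, give the nodes in backoff independent residual times with density $\beta\Pr(\text{backoff}>r)$.

Given all other phases, the law of any $k$ phases is bounded by $\mu^{\otimes k}$. Indeed, the configuration with all $k$ nodes in backoff contributes 1 to the normalising constant.

Call a node *prescribed* if it ignores the protocol and follows $x_j(t)=x_j(0)+t$ for all real $t$.

**Lemma 1.** *Let the nodes of a set $F$ be prescribed, and start the others from $\pi(\cdot\mid x_F(0))$. At time $t$ their law is $\pi(\cdot\mid x_F(t))$. In particular, taking $F$ empty, $\pi$ is stationary.*

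*Proof.* Consider a reference system in which the nodes outside $F$ are independent and every CCA is decided by a fair coin. The successive intervals of a node are labelled "backoff" or "engagement". The labels form a two-state Markov chain with stationary weights $2/3$ and $1/3$, and the lengths are independent given the labels. A two-state chain is reversible. Hence the time-stationary reference system is invariant under $s\mapsto t-s$. Its phase law is proportional to $\delta_\varnothing+(\beta/2)dx$.

Let $\xi$ be the collection of labelled intervals that meet $[0,t]$. In the true system, extend the initial backoffs into the past as in the reference system. The true law of $\xi$ has a density with respect to the reference law. This density is proportional to $2^N$ times the indicator of three conditions:

1. No two engagements of neighbours have starting times that differ by an amount in $[a,P-a]$.
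2. No engagement starts while a prescribed neighbour is on air.
3. At each failed CCA in $(0,t]$, some neighbour is on air.

Conditions 1 and 2 express both the initial constraints and the rule for successful CCAs. The exponent $N$ counts the nodes engaged at time 0 and the CCAs in $(0,t]$. Equivalently, it counts the engagements in $\xi$ and the failed CCAs in $(0,t]$.

The reflection $s\mapsto t-s$ preserves $N$ and condition 1. It maps on-air intervals to on-air intervals, because the two turnarounds are equal, so it preserves condition 3. It preserves condition 2 because a prescribed node has the same phase at both ends of an engagement.

The reflected $\xi$ therefore has the true law for the reflected prescribed schedule, whose initial phases are $-x_F(t)$. Reading off its initial state shows that $-x(t)$ has law $\pi(\cdot\mid-x_F(t))$. It also shows that the backoff intervals covering $t$ are independent and have their equilibrium law. The symmetry $x\mapsto-x$ completes the proof. ∎

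From now on, finite networks are run in this stationary regime, and $\|\cdot\|$ is the $L^2$ norm. For exponential backoffs, as in [1], the stationary regime is unique. From any state, all nodes are in backoff after time $P$ with probability at least $e^{-n\beta P}$.

### B. Periodicity in Arbitrary Topologies

Let $A(t)$ be the fraction of nodes on air.

**Theorem 1.** *Let $f:\mathcal C\cup\{\varnothing\}\to[0,1]$ be measurable, and put $\bar f(x)=n^{-1}\sum_i f(x_i)$. On every sensing graph, for $t\ge0$,*

$$
\|\bar f(x(t))-\bar f(x(0)+t)\|\le \lceil t/a\rceil/\sqrt n .
$$

*In particular, $\|A(t+kP)-A(t)\|\le\lceil kP/a\rceil/\sqrt n$ for every positive integer $k$.*

*Proof.* First let $t\le a$. An engagement that starts after time 0 is not on air by time $a$. So, up to time $t$, each node is on air exactly when it would be if it were prescribed.

Condition on the initial states of all nodes other than $i$, and apply Lemma 1 with these nodes as $F$. By rotation invariance, $x_i(t)$ and $x_i(0)+t$ have the same conditional law. Writing $U_i=f(x_i(t))$ and $V_i=f(x_i(0)+t)$, we get

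$$
\mathbb E U_iV_j=\mathbb E V_iV_j\qquad(j\ne i).
$$

Also $\mathbb EU_iU_j=\mathbb EV_iV_j$, because $x(t)$ and $x(0)+t$ both have law $\pi$. The variables $U_i-V_i$ are therefore orthogonal. They are bounded by 1, which gives the bound $n^{-1/2}$.

For general $t$, split $[0,t]$ into $\lceil t/a\rceil$ steps. Apply this bound to a rotated $f$ at each step, and use the triangle inequality. ∎

The periodic function could be constant. We measure its *beat amplitude* $b$ by

$$
b^2=\frac1P\int_0^P\mathbb E\big(A(t)-A(0)\big)^2dt .
$$

Let $S_j^{(k)}=e^{\mathrm i k\omega x_j}$ for an engaged node, and $S_j^{(k)}=0$ otherwise. Put $M_k=n^{-1}\sum_jS_j^{(k)}$. Take $f$ to be the indicator of $[a,P-a]$. Its Fourier coefficients satisfy $|f_k|=|\sin(k\omega a)|/(\pi|k|)$ for $k\ne0$, so $f_1\neq0$.

The function $t\mapsto\bar f(x+t)$ has Fourier coefficients $f_kM_k$. Theorem 1, rotation invariance and Parseval's identity give

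$$
\Big|\,b-\Big(2\sum_{k\ne0}|f_k|^2\,\|M_k\|^2\Big)^{1/2}\Big|\le\frac{\lceil P/a\rceil}{\sqrt n}. \tag{2}
$$

### C. The Dilated Activity Period in Dense Topologies

The channel at $i$ is busy when some node of $\Omega_i$ is on air. The mean dilated activity period $T_i^{(\mathrm{eff})}$ is the probability that this channel is busy, divided by the rate at which its busy periods begin. In [1] it is approximated by

$$
(e^{\zeta_iT}-1)/\zeta_i,\qquad \zeta_i=\sum_{j\in\Omega_i}\tau_j, \tag{3}
$$

where $\tau_j$ is the transmission rate of node $j$.

Let $I_i$ be the intersection of the arcs $(x_j-a,x_j+a)$ over the engaged $j\in\Omega_i$, with $I_i=\mathcal C$ if there are none. Let $\ell_i=|I_i|$. At a time $s\le a$, the channel at $i$ is idle exactly when $-s\in I_i(x(0))$. By rotation invariance, it is idle with probability $\mathbb E\ell_i/P$, and busy periods begin at rate $\pi(0<\ell_i<P)/P$.

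Given the other phases, $i$ is engaged with probability $\beta\ell_i/(1+\beta\ell_i)$. Thus

$$
T_i^{(\mathrm{eff})}=\frac{P-\mathbb E\ell_i}{\pi(0<\ell_i<P)},\qquad
\tau_i=\frac1P\,\mathbb E\frac{\beta\ell_i}{1+\beta\ell_i}. \tag{4}
$$

**Theorem 2.** *Suppose nodes sense each other exactly when their distance is at most $R$. Suppose they lie in a rectangle tiled by at least two squares of side $R/3$, each containing between $m\ge2$ and $2m$ nodes. There are $c,C>0$, depending only on $a,T,\beta$, such that for $0<\varepsilon\le1$ all but a fraction $C\log m/(\varepsilon m)$ of the nodes satisfy*

$$
|T_i^{(\mathrm{eff})}-(T+a)|\le\varepsilon a\qquad\text{and}\qquad\zeta_i\ge cm .
$$

The authors of [1] expect (3) to be an overestimate. At these nodes it is too large by a factor exponential in $m$.

*Proof.* The nodes of any two squares with a common side all sense each other. Let $w_u<a$ be the length of the shortest arc containing the phases in square $u$, with $w_u=0$ if there are none. Put $\delta_u=a-w_u$ and $q=1+\beta a$.

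Confining all phases to one fixed arc of length $a$ gives $Z\ge q^n$. Next consider an isolated square with $k$ nodes. Configurations with at most one engaged node have weight $1+k\beta P$. Those with span in $dw$ have weight $k(k-1)\beta^2P(1+\beta w)^{k-2}dw$. Since $1+\beta w\le qe^{-\beta(a-w)/q}$, the integral of $e^{\beta k\delta_u/q}$ against these weights is at most $q^k(1+k\beta P)^2$.

Let $N$ be the number of squares. Dropping the constraints between squares gives

$$
\mathbb E\exp\Big(\frac{\beta m}{q}\sum_u\delta_u\Big)\le(1+2m\beta P)^{2N}.
$$

By Jensen's inequality,

$$
\frac1N\sum_u\mathbb E\delta_u\le\frac{2q}{\beta m}\log(1+2m\beta P). \tag{5}
$$

Let $i$ lie in square $u$. Then $\Omega_i$ lies in the $7\times7$ block of squares centred at $u$. Let $\Delta$ be the largest $\delta_v$ among the squares of the rectangle in this block.

Suppose $12\Delta<a$. The arc of each of these squares has length at least $a-\Delta$, so it lies in the $\Delta$-neighbourhood of the arc of any adjacent square of the block. Each of these squares is at most six steps from $u$. All phases in $\Omega_i$ therefore lie in an arc of length $a+12\Delta$, and $\ell_i\ge a-12\Delta$. Since $\Omega_i$ contains a whole adjacent square, we also have $\ell_i\le a+\Delta$.

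It follows that $|\ell_i-a|\le12\Delta P/a$, and this is trivially true when $12\Delta\ge a$ as well. Hence

$$
\mathbb E|\ell_i-a|\le\eta_u:=\frac{12P}a\sum_{v\text{ in the block}}\mathbb E\delta_v .
$$

By (5) and Markov's inequality, all but the stated fraction of nodes lie in squares with $\eta_u\le\varepsilon a^2/(4P)$.

In such a square, $\pi(\ell_i\in\{0,P\})\le\eta_u/a$. Then (4) gives $|T_i^{(\mathrm{eff})}-(P-a)|\le4P\eta_u/a\le\varepsilon a$. Moreover, each node $j$ of the square has $\ell_j\ge a/2$ with probability at least $1/2$. By (4), $\tau_j$ is bounded below by a positive constant, so $\zeta_i\ge cm$. ∎

### D. Large Planar Topologies

Local alignment does not give a global beat in the plane.

**Theorem 3.** *Place $n\ge2$ nodes at points $z_i$ of the plane, or of a flat two-dimensional torus. Suppose neighbours are at distance at most 1, and every unit disc contains at most $D$ nodes. The sensing graph is otherwise arbitrary. Then, for all $i,j$ and $k\ne0$,*

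$$
\big|\mathbb E\,S_i^{(k)}\overline{S_j^{(k)}}\big|\le\frac{C}{\sqrt{\log(2+|z_i-z_j|)}},
\qquad b\le\frac C{(\log n)^{1/4}},
$$

*where $C$ depends only on $a,T,\beta,D$.*

We use the integration by parts of Mermin [12]. The singular part of the interaction is handled by percolation, as in [13], [14].

*Proof.* **Rigid edges.** Put $\epsilon=\min\{a/2,1/(4\beta D)\}$. Choose a smooth even $\psi:\mathcal C\to[0,1]$ with $\psi(x)=1$ for $d(x,0)\le a-\epsilon$ and $\psi(x)=0$ for $d(x,0)\ge a$. Put $h=\mathbf 1\{d(\cdot,0)<a\}-\psi^2$.

Given $x$, declare each edge $uv$ with both ends engaged to be *rigid*, independently, with probability $h(x_u-x_v)$. Otherwise call it *soft*. By the bound $\mu^{\otimes p}$ on conditional laws, a given self-avoiding path with $p$ edges is rigid with probability at most $(2\beta\epsilon)^p\le(2D)^{-p}$. The length $\rho_u$ of the longest such rigid path from $u$ thus satisfies

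$$
\Pr(\rho_u\ge p)\le2^{-p}. \tag{6}
$$

**A slow rotation.** We may assume $r=|z_i-z_j|\ge2$. Put

$$
\lambda=\log(1+r),\qquad s_u=|z_u-z_i|,\qquad c(u)=\big(1-\lambda^{-1}\log(1+s_u)\big)_+ .
$$

Whenever $|z_v-z_u|\le p$,

$$
|c(v)-c(u)|\le o_u(p):=\frac{p(1+p)}{\lambda(1+s_u)}\,\mathbf 1\{s_u<r+p\}. \tag{7}
$$

Let $c^*(u)$ be the maximum of $c$ on the rigid cluster of $u$. Let $\mathcal D=\sum_u c^*(u)\,\partial/\partial x_u$, summed over engaged nodes.

Expectations have the form $\mathbb EX=\sum'\int X\,\Psi^2H\,dx$. Here $\sum'$ runs over the sets of engaged nodes and rigid edges, with weight $\beta^{\#\text{engaged}}/Z$, and

$$
\Psi=\prod_{uv\text{ soft}}\psi(x_u-x_v),\qquad H=\prod_{uv\text{ rigid}}h(x_u-x_v).
$$

The function $H$ is constant along the flow of $\mathcal D$. For $Y=S_i^{(k)}\overline{S_j^{(k)}}$ we have $\mathcal DY=\mathrm ik\omega(c^*(i)-c^*(j))Y$. Integration by parts and the Cauchy–Schwarz inequality give

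$$
\omega\,\big|\mathbb E[(c^*(i)-c^*(j))Y]\big|\le2\sqrt{\mathcal E},\qquad
\mathcal E={\sum}'\!\int(\mathcal D\Psi)^2H\,dx. \tag{8}
$$

**Its cost.** A second integration by parts gives $2\mathcal E=\sum'\int\big((\mathcal D\Psi)^2-\Psi\mathcal D^2\Psi\big)H\,dx$. The cross terms in the bracket cancel, leaving

$$
\sum_{uv\text{ soft}}(c^*(u)-c^*(v))^2\,(\psi'^2-\psi\psi'')(x_u-x_v)\prod_{\text{other soft edges}}\psi^2 .
$$

Now $\psi'^2-\psi\psi''\le C(\psi^2+h)$. In the term for $uv$, this bound restores the full probability measure, with the clusters computed as if $uv$ were soft. Both clusters lie within distance $p_{uv}=1+\max(\rho_u,\rho_v)$ of $z_u$. By (6) and (7),

$$
\mathcal E\le C\sum_{uv}\mathbb E\,o_u(p_{uv})^2
\le\frac C{\lambda^2}\sum_u\frac{2^{-(s_u-r)_+/2}}{(1+s_u)^2}\le\frac C\lambda .
$$

The last step holds because at most $C(1+s)$ nodes have $s_u\in[s,s+1)$.

Finally, $c^*(i)=1$ and $\mathbb Ec^*(j)\le\mathbb Eo_j(\rho_j)\le C/\lambda$. So (8) gives $|\mathbb EY|\le C/\sqrt\lambda$.

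At most $C\sqrt n$ nodes are within distance $n^{1/4}$ of a given node. Hence $\|M_k\|^2\le C/\sqrt{\log n}$, uniformly in $k\neq0$. Equation (2) now bounds $b$. ∎

### E. Three-Dimensional Topologies

For a periodic network in $\mathbb R^3$, let $G_L$ be the finite network of $L\times L\times L$ cells with periodic boundary conditions. Here $L\ge4$ is even.

**Theorem 4.** *In each of the following cases there is a periodic network, with bounded degree and bounded sensing distance, for which $\liminf_{L\to\infty}b(G_L)>0$.*

*(a) The parameters $a$, $T>2a$ and $\beta$ are arbitrary. The network depends on them, and nearby nodes may be hidden from each other, as happens with obstacles.*

*(b) The ratio $T/a$ exceeds an absolute constant, and $\beta\ge\beta_0(a,T)$. The network is fixed, nodes sense each other exactly when they are within a common range, and each node senses at most 12 others.*

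By (2), it is enough to bound $\|M_1\|$ below, uniformly in $L$. We use the infrared bound of [15], [16] in the following form. We identify $\mathbb C$ with $\mathbb R^2$, and write PSD for positive semidefinite.

**Lemma 2.** *Let spins $\sigma_z$, $z\in(\mathbb Z/L\mathbb Z)^3$, have a law proportional to $\prod_z\rho(d\sigma_z)\prod_{zz'}K(\sigma_z,\sigma_{z'})$, the second product being over edges. Here $\rho$ is finite, and $K$ is bounded, positive and symmetric. Let $\Phi$ be bounded and $\mathbb R^2$-valued. Suppose that $K(\sigma,\sigma')e^{-J\Phi(\sigma)\cdot\Phi(\sigma')}$ is PSD for some $J>0$. Then, with $\Phi_z=\Phi(\sigma_z)$ and an absolute constant $C_0$,*

$$
\Big\|L^{-3}\sum_z\Phi_z\Big\|^2\ge\|\Phi_0\|^2-C_0/J .
$$

*Proof.* For an $\mathbb R^2$-valued field $h$, let $Z(h)$ be the partition function with each edge weight multiplied by $\exp(-J\nabla\Phi\cdot\nabla h-J|\nabla h|^2/2)$. The new edge weight is

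$$
Ke^{-J\Phi\cdot\Phi'}\;e^{J|\Phi|^2/2}e^{J|\Phi'|^2/2}\;e^{-J|(\Phi+h)-(\Phi'+h')|^2/2}.
$$

This is a product of PSD kernels in the pair $(\sigma,h)$, and so is PSD.

Cut the torus into halves through midpoints of edges. The Cauchy–Schwarz inequality gives $Z(h)^2\le Z(h^+)Z(h^-)$, where $h^\pm$ are the symmetric extensions of the two halves of $h$.

The maximum of $Z$ is attained, since $Z(h)\to0$ as $|\nabla h|\to\infty$. Choose a maximiser with the fewest edges on which $\nabla h\ne0$. If there were such an edge, cutting through it would give two maximisers, one with fewer such edges. Hence $Z(h)\le Z(0)$ for all $h$. To second order, this says

$$
J\,\mathbb E\Big(\sum\nabla\Phi\cdot\nabla h\Big)^2\le\sum|\nabla h|^2 .
$$

Take $h$ to be a coordinate vector times a normalised real eigenfunction of the Laplacian, with eigenvalue $e(p)=2\sum_j(1-\cos p_j)>0$. The corresponding coefficient of $\Phi$ has second moment at most $1/(Je(p))$. The lemma follows from Parseval's identity, because $L^{-3}\sum_{p\ne0}1/e(p)$ is bounded in three dimensions. ∎

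#### 1) Proof of Theorem 4(a)

At each site of $\mathbb Z^3$, place a *hub* of $k$ nodes that all sense each other. On each edge, place $m$ nodes that sense the two end hubs and no other nodes. We choose $J$ first, then $m$, then $k$.

The spin $\sigma$ is the configuration of a hub, and $\rho$ is its unnormalised law in isolation. Let $I=I(\sigma)$ be the set of phases within distance less than $a$ of all its engaged nodes. This is an arc of length at most $2a$, or all of $\mathcal C$ if no node is engaged. Integrating out the edge nodes in (1) gives

$$
K=(1+\beta|I\cap I'|)^m .
$$

Put $\Phi=\int_Ie^{\mathrm i\omega x}dx$ and $\Phi_*=|\int_0^ae^{\mathrm i\omega x}dx|$. Take $J=2C_0/\Phi_*^2$ and $\kappa=JP/2$.

By Parseval's identity, $\kappa|I\cap I'|-J\Phi\cdot\Phi'$ is PSD, and hence so is its exponential. To apply Lemma 2, it therefore suffices to show that $W(|I\cap I'|)$ is PSD, where

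$$
W(\ell)=(1+\beta\ell)^me^{-\kappa\ell}.
$$

Choose $m$ so large that $W',W''\ge0$ on $[0,2a]$ and $\gamma:=W(P)-W(0)-PW'(2a)\ge0$. Consider the PSD kernels

$$
N_s(I,I')=\int_{\mathcal C}\mathbf 1\{[x,x+s]\subset I\}\,\mathbf 1\{[x,x+s]\subset I'\}\,dx .
$$

We have $N_s=(|I\cap I'|-s)_+$, except that $N_s=P$ when $I=I'=\mathcal C$. Taylor's formula gives

$$
W(|I\cap I'|)=W(0)+W'(0)N_0+\int_0^{2a}W''(s)N_s\,ds+\gamma\,\mathbf 1\{I=I'=\mathcal C\}.
$$

Every term is PSD, so Lemma 2 applies.

Now let $k\to\infty$, and recall that $q=1+\beta a$. An isolated hub has no engaged node with probability at most $q^{-k}$. Otherwise, condition on the node at which its arc of phases begins, and on that node's phase $x$. The other $k-1$ nodes are then independent. Each is in backoff with probability $1/q$, and otherwise has a phase uniform on $(x,x+a)$. Consequently, in $L^2$,

$$
|\Phi|\to\Phi_*,\qquad \frac1k\sum_{j\in\text{hub}}S_j^{(1)}-\frac\beta q\,\Phi\to0 .
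$$

Since $1\le K\le(1+\beta P)^m$, the law of a hub in $G_L$ has density at most $(1+\beta P)^{6m}$ with respect to its law in isolation. Both limits therefore hold in $G_L$, uniformly in $L$. The edge nodes form a fraction $3m/(k+3m)\to0$ of all nodes. Lemma 2 yields

$$
\|M_1\|\ge\frac{\beta\Phi_*}{q\sqrt2}-o(1)\qquad(k\to\infty),
$$

uniformly in $L$. A large fixed $k$ proves (a). ∎

#### 2) Proof of Theorem 4(b)

**The network.** Let $\varphi=(1+\sqrt5)/2$. Place one hub node at each point of $4\varphi\mathbb Z^3$. Relative to each hub, place 18 more nodes at

$$
(\pm1,0,j\varphi),\qquad(j\varphi,\pm1,0),\qquad(0,j\varphi,\pm1),\qquad j=1,2,3 .
$$

These 19 nodes form a cell. Take the sensing range to be $1.95$.

The twelve nodes nearest a hub form an icosahedron, at distance $\sqrt{1+\varphi^2}<1.91$ from it. Consecutive nodes of a chain are at distance $\varphi$. Nodes of distinct parallel chains are at least 2 apart. Nodes of perpendicular chains have squared distance at least $(\varphi-1)^2+1+\varphi^2=4$. All remaining distances exceed 3. Thus adjacent hubs are joined by two disjoint chains of three nodes each, and there are no other edges.

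**The kernel.** Choose the unit of time so that $a=1$, and let $P>8$. The spin is the phase of a hub, with $\rho=\mu$ and $\Phi=S^{(1)}$. Take $J=2C_0$.

Let $B$ be the fourfold convolution of $\mathbf 1_{(-1,1)}$. It is a $C^2$ piecewise cubic function supported on $[-4,4]$. Integrating out the two chains gives $K=K_1^2$, where, for $x,x'\in\mathcal C$,

$$
K_1(x,x')=\beta^3\big(B(x-x')+\eta\big),
$$

$$
K_1(x,\varnothing)=\beta^3(8+o(1)),\qquad K_1(\varnothing,\varnothing)=\beta^3(4P+o(1)).
$$

The limits are as $\beta\to\infty$ with $P$ fixed. The term $\eta=O(1/\beta)$ comes from configurations with a chain node in backoff. Such a node breaks the chain, so $\eta$ does not depend on $x,x'$.

Put $g(x)=e^{J(1-\cos\omega x)}$, and let $\gamma_k$ be the Fourier coefficients of $(B+\eta)^2g$ on $\mathcal C$. The kernel $Ke^{-J\Phi\cdot\Phi'}$ is rotation invariant, and the state $\varnothing$ couples only to the constant mode. So the kernel is PSD provided that

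$$
\gamma_k\ge0\ \text{ for all }k,\qquad
e^{-J}\beta^6\gamma_0\,K(\varnothing,\varnothing)\ge K(x,\varnothing)^2. \tag{9}
$$

On the real line, $\widehat B(\xi)=(2\sin\xi/\xi)^4\ge0$. Hence, with absolute constants $c',c>0$,

$$
\widehat{B^2}(\xi)=\frac1{2\pi}(\widehat B*\widehat B)(\xi)\ge c'\int_{-1}^1\widehat B(\xi-s)\,ds\ge\frac c{(1+|\xi|)^4}.
$$

As $P\to\infty$, $g\to1$ in $C^4[-4,4]$. The function $B^2(g-1)$ and its fourth distributional derivative, viewed as measures, then tend to zero in total variation. So its Fourier transform is $o(1)(1+|\xi|)^{-4}$, uniformly in $\xi$. For all $P$ above an absolute constant, we therefore have

$$
\widehat{B^2g}(\xi)\ge\frac{c/2}{(1+|\xi|)^4},\qquad
16Pe^{-J}\int B^2>8^4,\qquad 3\omega\le\frac18 .
$$

Fix such a $P$. The Fourier coefficients of $Bg$ and of $g$ are $O((1+|k|)^{-4})$, and $\eta\to0$. So the first condition in (9) holds for all large $\beta$. The second also holds for all large $\beta$, because $\gamma_0\ge P^{-1}\int B^2$.

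**Nodes in backoff.** Let $N_0$ be their number. We have $Z\ge\beta^n$. The configurations with a given set of $j$ nodes in backoff have weight at most $(\beta P)^{n-j}$. Hence $\mathbb E(\beta P)^{N_0}\le(2P)^n$. By Jensen's inequality,

$$
v:=\frac{\mathbb EN_0}{n}\le\frac{\log(2P)}{\log(\beta P)}\to0\qquad(\beta\to\infty),
$$

uniformly in $L$. All 19 nodes of a cell are engaged with probability at least $1-19v$. On that event, their phases are within distance 3 of the phase of the hub. With Lemma 2, this gives

$$
\|M_1\|\ge\sqrt{1-19v-\tfrac12}-3\omega-2\sqrt{19v}\ge\tfrac12
$$

for all large $\beta$. ∎

### F. The Infinite Network

As in the proof of Theorem 1, information travels at most one hop in time $a$. The state of a node at time $t$ therefore depends only on the initial states and backoffs within $\lceil t/a\rceil$ hops. In particular, the protocol is well defined on an infinite network of bounded degree.

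**Corollary 1.** *In each case of Theorem 4, the infinite network has an initial distribution under which the expected fraction $p(t)$ of the nodes of a given cell that are on air is non-constant and satisfies $p(t+P)=p(t)$ for all $t\ge0$.*

*Proof.* Choose $b_*>0$ with $b(G_L)\ge b_*$ for large $L$. Then $\mathbb EA(0)\ge b_*^2/2$. Reweight the initial law on $G_L$ by $A(0)/\mathbb EA(0)$. By translation invariance, the expected fraction on air in a given cell becomes

$$
p_L(t)=\mathbb E[A(t)A(0)]/\mathbb EA(0).
$$

Theorem 1 gives $p_L(t+P)-p_L(t)\to0$. By stationarity,

$$
p_L(0)-\frac1P\int_0^Pp_L(t)\,dt=\frac{b(G_L)^2}{2\,\mathbb EA(0)}\ge\frac{b_*^2}2 .
$$

On any fixed finite set of nodes, the reweighted initial laws have densities at most $2/b_*^2$ with respect to a fixed finite measure. Along a diagonal subsequence, all these densities converge weak-* in $L^\infty$. The limits are consistent, and define an initial law on the infinite network.

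Each $p_L(t)$ is the expectation of a bounded function of finitely many initial states, and this function is the same for all large $L$. So $p_L(t)\to p(t)$ along the subsequence. Periodicity follows, and the last display passes to the limit by dominated convergence. ∎

## IV. Numerical Illustration

Take $a=12$ symbols, $T=260$ symbols and *macMinBE* = *macMaxBE* = 3. The mean backoff, including the CCA, is $1/\beta=78$ symbols. Theorems 1–3 and 4(a) apply to these values. The period is 284 symbols, or 4.544 ms, so the beat has a frequency of about 220 Hz.

In the dense limit of Theorem 2, the mean activity period is 272 symbols, or 4.35 ms. By (4), each node then transmits in a fraction $\beta a/(1+\beta a)=2/15$ of the periods. With 100 neighbours transmitting at this rate, (3) would give about 68 seconds.

These figures only evaluate the limiting formulas. We have not run simulations, and we do not claim that 100 neighbours suffice to reach the limit.

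## V. Conclusion

For saturated nodes with a fixed backoff window, fixed-length packets and equal turnarounds, simultaneous channel sensing acts as a synchronisation mechanism. In dense planar networks it removes almost all dilation at most nodes, but at bounded density it cannot sustain a network-wide beat. In suitable three-dimensional networks it sustains one indefinitely. No description by constant attempt rates can capture that regime.

Our proofs do not cover growing backoff windows or unsaturated queues. The network of Theorem 4(a) allows the timing of the standard but needs obstacles. That of Theorem 4(b) needs no obstacles, but our proof requires backoffs shorter than the standard provides. Whether the timing of the standard sustains a beat in a dense, obstacle-free, three-dimensional deployment remains open.

## References

[1] R. Srivastava and A. Kumar, "Performance analysis of beacon-less IEEE 802.15.4 multi-hop networks," arXiv:1201.3001.

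[2] R. Srivastava, S. M. Ladwa, A. Bhattacharya and A. Kumar, "A fast and accurate performance analysis of beaconless IEEE 802.15.4 multi-hop networks," arXiv:1408.1225.

[3] L. Kleinrock and F. A. Tobagi, "Packet switching in radio channels," Parts I and II, *IEEE Trans. Commun.*, vol. 23, 1975.

[4] R. Boorstyn, A. Kershenbaum, B. Maglaris and V. Sahin, "Throughput analysis in multihop CSMA packet radio networks," *IEEE Trans. Commun.*, vol. 35, 1987.

[5] M. Durvy, O. Dousse and P. Thiran, "Border effects, fairness, and phase transition in large wireless networks," *IEEE INFOCOM*, 2008.

[6] L. Jiang and J. Walrand, "Approaching throughput-optimality in distributed CSMA scheduling algorithms with collisions," arXiv:1011.3594.

[7] C. H. Kai and S. C. Liew, "Throughput computation in CSMA wireless networks with collision effects," arXiv:1107.1633.

[8] H.-O. Georgii and V. Zagrebnov, "Entropy-driven phase transitions in multitype lattice gas models," *J. Stat. Phys.*, vol. 102, 2001.

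[9] A. Rybko, S. Shlosman and A. Vladimirov, "Spontaneous resonances and the coherent states of the queuing networks," *J. Stat. Phys.*, vol. 134, 2009.

[10] C. Maes and S. Shlosman, "Rotating states in driven clock- and XY-models," *J. Stat. Phys.*, vol. 144, 2011.

[11] B. Jahnel and C. Külske, "A class of nonergodic interacting particle systems with unique invariant measure," *Ann. Appl. Probab.*, vol. 24, 2014.

[12] N. D. Mermin, "Absence of ordering in certain classical systems," *J. Math. Phys.*, vol. 8, 1967.

[13] D. Ioffe, S. Shlosman and Y. Velenik, "2D models of statistical physics with continuous symmetry: the case of singular interactions," *Commun. Math. Phys.*, vol. 226, 2002.

[14] T. Richthammer, "Translation-invariance of two-dimensional Gibbsian point processes," *Commun. Math. Phys.*, vol. 274, 2007.

[15] J. Fröhlich, B. Simon and T. Spencer, "Infrared bounds, phase transitions and continuous symmetry breaking," *Commun. Math. Phys.*, vol. 50, 1976.

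[16] J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, "Phase transitions and reflection positivity. I," *Commun. Math. Phys.*, vol. 62, 1978.
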